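\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE\bf Transient losses, voltage sag and collapse in large,\\ strongly connected droop-controlled microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how the power losses incurred in keeping a droop-controlled microgrid synchronized act back on its voltages. We consider identical inverters under white noise disturbances, with nonlinear power flows and a uniform resistance-to-reactance ratio. The networks are large and strongly connected. They include complete graphs with susceptances in a fixed positive interval, whose endpoints must differ by a factor less than four if resistances are kept in the dynamics. We prove that, on finite time intervals, the voltages and the losses per inverter converge to the solution of two deterministic differential equations that do not depend on the network. All phase differences vanish in this limit, but the voltages sag by an amount that no strengthening of the lines within this class removes. For purely inductive dynamics we find the exact disturbance level above which the limiting voltage collapses. For resistive dynamics we determine the losses past the point where the $\mathcal H_2$ norm diverges. There, the limiting system settles at a reduced voltage, and its losses remain positive as the disturbances tend to zero.
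\end{abstract}

\section{Introduction}
A growing share of electric generation is interfaced to the grid by inverters. In a microgrid these units must establish frequency and voltage on their own, most commonly through \emph{droop control}, which lowers an inverter's frequency as its active power increases and its voltage as its reactive power increases. Conditions for the stability of such networks were derived in \cite{Schiffer}, and have since been extended to line dynamics \cite{Gorbunov} and to general devices with voltage droop \cite{Niehues}.

A separate line of work concerns the cost of synchronization. Persistent disturbances cause power to circulate between the nodes, and Bamieh and Gayme \cite{BG} expressed the resulting resistive losses as an $\mathcal H_2$ norm. Tegling, Gayme and Sandberg \cite{TGS} included the voltage dynamics. They found that the losses per inverter approach a positive constant in large complete graphs, and that resistive cross-couplings multiply this constant by a geometric series. Related work treats non-uniform lines \cite{Siami}, integral control \cite{PI} and, for other metrics, heterogeneous ratings \cite{PM}. In all of these studies the dynamics are linearized, so the losses are an output with no influence on the state.

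In the present work, we ask what these losses do to the voltages. A current that dissipates active power in a line's resistance also consumes reactive power in its reactance, and a droop-controlled inverter can supply reactive power only by lowering its voltage. One might expect this effect to disappear in a strongly connected network, where the phase and voltage differences are very small. However, the losses do not disappear in such a network, and we show that their effect does not either.

We proceed in two steps, assuming identical inverters and uniform resistance-to-reactance ratios as in \cite{TGS}. First, under a spectral condition of strong connectivity, we prove that the $3N$ nonlinear stochastic equations reduce to a planar deterministic system as the number of inverters $N$ grows. Second, we analyze the planar system. For inductive dynamics, this yields an exact threshold for voltage collapse. For resistive dynamics and weak disturbances, it recovers the series of \cite{TGS} where that series converges, and gives the losses where it diverges.

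Noise-induced collapse has previously been studied as a rare escape from a region of attraction \cite{DeMarco}, in particular close to a loadability limit \cite{Podolsky}. Voltage drops caused by large phase differences are known from simulations of third-order machine models \cite{Schmietendorf,Thumler}. The sag found here occurs with probability tending to one, without any scheduled power transfer, and while the phases remain locked. Its closest relative is the finite force that fast vibrations exert in a stiff mechanical system \cite{Rubin,Reich}, and we borrow the use of an action variable from that theory. Here the number of fast modes grows with the stiffness, and the system is not in thermal equilibrium. To our knowledge, no such limit has been derived for a power network.

The paper is organized as follows. Section~\ref{sec:setup} gives the model, and Section~\ref{sec:perf} relates the losses to the voltages. Section~\ref{sec:large} contains the limit theorem and the collapse threshold. Section~\ref{sec:cross} treats the cross-couplings, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

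\section{Problem setup}\label{sec:setup}
Consider a connected, Kron-reduced network of $N$ inverters. Node $i$ has the complex voltage $v_i=V_ie^{\jj\delta_i}$, and we write $\delta_{ik}=\delta_i-\delta_k$. The line between nodes $i$ and $k$ has admittance $g_{ik}-\jj b_{ik}$ with $b_{ik}>0$, and we set $b_{ik}=0$ if there is no line. The Laplacian $L_B$ with weights $b_{ik}$ has the eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We assume the following throughout:
\begin{enumerate}[i)]
\item \emph{Identical inverters.} The droop gains $k_P,k_Q>0$, filter time constants $\tau_P,\tau_Q>0$, disturbance intensities $\sigma_P,\sigma_Q>0$ and shunt susceptance $\bar b\ge0$ are the same at all nodes.
\item \emph{Uniform resistance-to-reactance ratios.} $g_{ik}=\alpha b_{ik}$ for some $\alpha>0$.
\end{enumerate}
These parameters do not depend on $N$.

\subsection{Inverter and droop control model}
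We use the model of \cite{Schiffer,TGS}, in a frame rotating at the nominal frequency and with setpoints that match the flat voltage profile:
\begin{equation}\label{eq:model}
\begin{aligned}
d\delta_i&=\omega_i\,dt,\\
\tau_P\,d\omega_i&=(-\omega_i-k_PP_i)\,dt+\sigma_P\,dW_i^P,\\
\tau_Q\,dV_i&=\big(1-V_i-k_Q(Q_i-\bar b)\big)\,dt+\sigma_Q\,dW_i^Q.
\end{aligned}
\end{equation}
Here, $\mathbf W=(W^P,W^Q)$ is a standard Brownian motion in $\mathbb R^{2N}$. The system starts at the nominal state $\delta_i=\omega_i=0$, $V_i=1$.

\subsection{Power flows}
We do not linearize the power flows. With
\[
p_i=\sum_kb_{ik}V_iV_k\sin\delta_{ik},\qquad q_i=\sum_kb_{ik}(V_i^2-V_iV_k\cos\delta_{ik}),
\]
the injections are
\begin{equation}\label{eq:flows}
P_i=p_i+\beta q_i,\qquad Q_i=\bar bV_i^2+q_i-\beta p_i .
\end{equation}
The choice $\beta=\alpha$ gives the full AC equations, which we call \emph{resistive} dynamics. The choice $\beta=0$ gives \emph{inductive} dynamics, where the resistances serve only to measure the losses. These are the nonlinear versions of the two models in \cite{TGS}.

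\begin{rem}
In \cite{TGS} the conductance terms carry the opposite sign. The two conventions are equivalent under a change of sign of $(\delta,\omega,W^P)$.
\end{rem}

\section{System performance}\label{sec:perf}
By Ohm's law, the instantaneous losses are $\mathbf P_{\rm loss}=\alpha N\ell_N$, where
\[
\ell_N=\frac1N\sum_{i<k}b_{ik}|v_i-v_k|^2 .
\]
We take $\ell_N$ as our performance measure and define
\[
\Theta_P=\frac{\sigma_P^2}{2k_P},\qquad \Theta_Q=\frac{\sigma_Q^2}{2\tau_Qk_Q},\qquad h=\frac{\tau_Q}{k_Q},\qquad \rho=\frac{\beta^2k_P\tau_Q}{k_Q}.
\]
For large complete graphs, the $\mathcal H_2$ analysis of \cite[Secs.~IV--V]{TGS} gives the steady-state value
\begin{equation}\label{eq:lin}
\ell_{\rm lin}=(\Theta_P+\Theta_Q)(1+\rho+\rho^2+\cdots),\qquad\rho<1.
\end{equation}
It is stated there for unit intensities, and follows by scaling if $\sigma_P=\sigma_Q$ or $\beta=0$.

To relate the losses to the voltages, let
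\[
F(V)=\frac{1-V}{k_Q}+\bar b(1-V^2)
\]
be the reactive power that a node delivers to the lines when it rests at the voltage $V$. Let $X=\frac1N\sum_iV_i$ and $\bar W=\frac1N\sum_iW^Q_i$.

\begin{proposition}\label{prop:balance}
On any network satisfying (i) and (ii),
\begin{equation}\label{eq:balance}
h\,dX=\Big(\frac1N\sum_iF(V_i)-\ell_N\Big)dt+\sqrt{2h\Theta_Q}\,d\bar W .
\end{equation}
If $\zeta$ is the first time at which a voltage reaches zero, then $\mathbb E\int_0^{t\wedge\zeta}\ell_N\,dt'\le F(0)\,t+h$.
\end{proposition}
\begin{proof}
We have $\sum_ip_i=0$ and $\sum_iq_i=N\ell_N$, so averaging the voltage equations gives \eqref{eq:balance}. Before $\zeta$ we have $F(V_i)\le F(0)$. Hence \eqref{eq:balance} bounds the voltages from above, and the solution cannot explode. The inequality follows by integrating \eqref{eq:balance}, using $X\ge0$ and taking expectations.
\end{proof}

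The transient losses thus act on the mean voltage exactly as a reactive load of size $\ell_N$ per inverter. Linearization deletes this term, and then predicts that $X-1$ is of order $N^{-1/2}$. Equation \eqref{eq:balance} is not closed, since $\ell_N$ depends on the whole state. We next close it for large networks.

\section{Analysis of large microgrids}\label{sec:large}
We consider a sequence of networks with $N\to\infty$, under one further assumption:
\begin{enumerate}[i)]\setcounter{enumi}{2}
\item \emph{Strong connectivity.} There are constants $K$ and $\kappa$ such that $N/K\le\lambda_2\le N^K$ and $\lambda_N\le\kappa\lambda_2$. For resistive dynamics we also require $\kappa<4$.
\end{enumerate}
Kron reduction typically produces a complete graph. If its susceptances lie in a fixed interval $[b_{\min},b_{\max}]\subset(0,\infty)$, then $Nb_{\min}\le\lambda_2\le\lambda_N\le Nb_{\max}$, and we can take $\kappa=b_{\max}/b_{\min}$. The condition $\kappa<4$ keeps each swing frequency away from the sum of two others.

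\subsection{Reduced dynamics}
Consider the planar system
\begin{equation}\label{eq:ode}
\boxed{\;h\,\dot x=F(x)-\ell,\qquad \tau_P\dot I=-(1-\rho x)I+\frac{\Theta_P+\rho\Theta_Q}{x},\qquad \ell:=xI+\frac{\Theta_Q}{x}\;}
\end{equation}
with $x(0)=1$ and $I(0)=0$. Let $[0,t_c)$ be its maximal interval of existence in $\{x>0\}$. The signs of the vector field at $x=1$ and at $I=0$ show that $x\le1$ and $I\ge0$. Our main result is the following.

\begin{theorem}\label{thm:limit}
Assume (i)--(iii), and fix $T<t_c$ and $a>0$. With probability tending to one as $N\to\infty$, the solution of \eqref{eq:model}--\eqref{eq:flows} exists on $[0,T]$ and satisfies
\begin{align*}
\max_i|V_i(t)-x(t)|+\max_{i,k}|\delta_{ik}(t)|&\le N^{-1/2+a},&&0\le t\le T,\\
|\ell_N(t)-\ell(t)|&\le N^{-1/2+a},&&N^{-1/2}\le t\le T.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The losses have two parts. The term $\Theta_Q/x$ is due to fast voltage fluctuations, which build up during the short initial interval excluded above. The term $xI$ is the energy per inverter in the phase oscillations. Their frequencies are proportional to $x$, so $I$ plays the role of an action. Neither the topology nor the line susceptances appear in \eqref{eq:ode}.

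\subsection{Equilibria and collapse}
At an equilibrium of \eqref{eq:ode} with $I\ge0$, we have $\rho x<1$ and $xI=(\Theta_P+\rho\Theta_Q)/(1-\rho x)$. These equilibria therefore correspond to the roots of
\begin{equation}\label{eq:root}
(1-\rho x)F(x)=\Theta_P+\frac{\Theta_Q}{x},\qquad0<x<1 .
\end{equation}

\begin{theorem}\label{thm:ode}
The solution of \eqref{eq:ode} behaves as follows.
\begin{enumerate}[a)]
\item If \eqref{eq:root} has no root, then $t_c<\infty$ and $x(t)\to0$ as $t\to t_c$.
\item Suppose that \eqref{eq:root} has a root, and let $x_*$ be the largest one. Suppose also that $\beta=0$, or that $\tau_Q\le\tau_P$, or that $\sigma_P$ and $\sigma_Q$ are sufficiently small. Then $t_c=\infty$, and as $t\to\infty$,
\[
x(t)\to x_*,\qquad\ell(t)\to\ell_*:=F(x_*)=\frac{\Theta_P+\Theta_Q/x_*}{1-\rho x_*}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

We refer to case (a) as \emph{collapse}. By Theorem~\ref{thm:limit}, all voltages of a large network then fall below any given positive level before the time $t_c$, with probability tending to one, while the phases remain locked. If $\beta=0$ or $\tau_Q\le\tau_P$, which includes the case of equal filters, collapse occurs if and only if \eqref{eq:root} has no root.

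\begin{rem}
The values $x_*$ and $\ell_*$ describe the network when $N\to\infty$ first and $t\to\infty$ second. We make no claim about a fixed network over unbounded times, where rare escapes of the kind studied in \cite{DeMarco} may occur.
\end{rem}

\subsection{Inductive dynamics}
Without shunts, the threshold takes a simple form.

\begin{corollary}\label{cor:ind}
Let $\beta=\bar b=0$. Collapse occurs if and only if
\begin{equation}\label{eq:threshold}
\frac{k_Q\sigma_P^2}{2k_P}+\sigma_Q\sqrt{\frac2{\tau_Q}}>1 .
\end{equation}
Otherwise,
\[
x_*=\tfrac12\Big(1-k_Q\Theta_P+\sqrt{(1-k_Q\Theta_P)^2-4k_Q\Theta_Q}\Big),\qquad \ell_{\rm lin}<\ell_*<2\ell_{\rm lin},
\]
and the factor $2$ cannot be reduced.
\end{corollary}
\begin{proof}
Equation \eqref{eq:root} reads $x^2-(1-k_Q\Theta_P)x+k_Q\Theta_Q=0$. It has roots $x_-\le x_*$ in $(0,1)$ exactly when $k_Q\Theta_P+2\sqrt{k_Q\Theta_Q}\le1$, which is the negation of \eqref{eq:threshold}. Evaluating the quadratic at $x=1$ gives $(1-x_*)(1-x_-)=k_Q\ell_{\rm lin}$, so $\ell_*=\ell_{\rm lin}/(1-x_-)$. Finally, $0<x_-<1/2$, and $x_-\to1/2$ along the threshold as $\sigma_P\to0$.
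\end{proof}

Formula \eqref{eq:lin} favors a large voltage droop gain $k_Q$. Corollary~\ref{cor:ind} limits this choice, since any $k_Q\ge2k_P/\sigma_P^2$ leads to collapse, however small the voltage disturbances are.

\section{Performance with resistive cross-couplings}\label{sec:cross}
Now let $\beta=\alpha$, and put $c_Q=1+2k_Q\bar b$. In the linearized system, the mode with Laplacian eigenvalue $\lambda$ has the characteristic polynomial
\[
\Big(\frac{\tau_Ps^2+s}{k_P}+\lambda\Big)\Big(hs+\frac{c_Q}{k_Q}+\lambda\Big)+\alpha^2\lambda^2 .
\]
Its second Hurwitz determinant is $\tau_Pk_P^{-2}(1-\rho)\lambda^2+O(\lambda)$. If $\rho>1$, the nominal state of a large network satisfying (iii) is therefore unstable, and the $\mathcal H_2$ norm is infinite. Theorems~\ref{thm:limit} and~\ref{thm:ode} hold for every $\rho$, and show what takes the place of \eqref{eq:lin}.

\begin{corollary}\label{cor:cross}
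Let $\sigma_P=\sigma_Q=\sigma\to0$, with the other parameters fixed. For small $\sigma$ there is no collapse, $x_*\to\min\{1,1/\rho\}$, and
\[
\ell_*\sim\begin{cases}
(\Theta_P+\Theta_Q)/(1-\rho),&\rho<1,\\[1mm]
\sqrt{c_Q(\Theta_P+\Theta_Q)/k_Q},&\rho=1,\\[1mm]
F(1/\rho),&\rho>1.
\end{cases}
\]
The losses in the three cases are thus of order $\sigma^2$, $\sigma$ and $1$.
\end{corollary}
\begin{proof}
The left side of \eqref{eq:root} is positive on $(0,\min\{1,1/\rho\})$ and vanishes at the right endpoint, and all roots lie in this interval. The right side is positive and tends to zero pointwise. Hence a root exists for small $\sigma$, the largest root tends to the endpoint, and Theorem~\ref{thm:ode}(b) applies. Its two expressions for $\ell_*$ give the cases $\rho\ne1$. For $\rho=1$, use $(1-x_*)\ell_*\sim\Theta_P+\Theta_Q$ and $\ell_*=F(x_*)\sim c_Q(1-x_*)/k_Q$.
\end{proof}

The mechanism can be read from \eqref{eq:ode}. The cross-couplings multiply the damping of the phase oscillations by $1-\rho x$. If $\rho>1$, the oscillations grow until their reactive consumption has lowered the voltage enough to restore the damping. For weak disturbances, the voltage then settles near
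\[
\frac1\rho=\frac{k_Q}{\alpha^2k_P\tau_Q}.
\]
In this regime a smaller $k_Q$, which normally means tighter voltage regulation, gives a \emph{lower} voltage. For example, $\alpha=0.2$, $k_P=3$, $k_Q=0.05$ and $\tau_Q=0.5$ give $\rho=1.2$, and the limiting system settles near $0.83$ p.u.\ however weak the disturbances are.

\section{Summary and conclusions}\label{sec:concl}
We have shown that the transient losses of a droop-controlled microgrid act as a reactive load on its inverters. For identical inverters and uniform resistance-to-reactance ratios on large, strongly connected networks, this feedback is described by two differential equations. They give a criterion for voltage collapse, and they continue the $\mathcal H_2$ results of \cite{TGS} past the linear stability boundary. The model, like that of \cite{TGS}, has white noise disturbances and neither line dynamics nor current limits, and these idealizations matter when the oscillations are fast or large. Networks that violate (iii), such as long radial feeders, remain to be studied.

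\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:limit}}
We compare the rescaled fluctuations with two linear processes. The quadratic terms of the power flows are not small on this scale, and we remove them by a normal form argument in the spirit of \cite{Shatah}.

\medskip\noindent\emph{Notation.}
We take $N$ large. The letter $C$ denotes constants that depend only on the fixed parameters, $K$, $\kappa$ and $T$, and ``w.h.p.'' means with probability tending to one. On $[0,T]$, the function $x$ is smooth and $x\ge x_{\min}>0$.

For $\xi\in\mathbb C^N$, let $\|\xi\|_r=(\frac1N\sum_i|\xi_i|^r)^{1/r}$ and $\|\xi\|=\|\xi\|_2$. Then
\begin{equation}\label{eq:norms}
\|\xi\|_r\le N^{1/2-1/r}\|\xi\|\quad(2\le r\le\infty),\qquad\|\xi\|_4^2\le\|\xi\|_\infty\|\xi\| .
\end{equation}
For vectors, $O(\cdot)$ refers to $\|\cdot\|$. We write $\langle\xi,\xi'\rangle=\xi^T\xi'/N$, without conjugation, $|\cdot|$ for the spectral norm of a matrix, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. Set
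\begin{gather*}
\epsilon=\lambda_2^{-1/2}\le CN^{-1/2},\qquad\Lambda=\sqrt{\log N},\qquad\eta=\Lambda^3N^{-1/2},\qquad m=\tau_P/k_P,\qquad\gamma=\sqrt{1+\beta^2},\\
A=\epsilon^2L_B,\qquad a_{ik}=\epsilon^2b_{ik},\qquad\Omega=\gamma m^{-1/2}A^{1/2},\qquad U(r)=e^{\jj r\Omega}.
\end{gather*}
Functions of $A$ act on $\mathbf 1^\perp$, where the spectrum of $A$ lies in $[1,\kappa]$. The eigenvalues of $\Omega$ there are $\Omega_2,\dots,\Omega_N$. Since $\sum_ka_{ik}=A_{ii}\le\kappa$, the matrix $A$ has norm at most $2\kappa$ with respect to every $\|\cdot\|_r$.

Define the bilinear map $B(\xi,\xi')_i=\sum_ka_{ik}(\xi_i+\xi_k)(\xi'_i-\xi'_k)$, which takes values in $\mathbf 1^\perp$. In terms of the entrywise product,
\[
B(\xi,\xi')=A(\xi\circ\xi')+\xi\circ A\xi'-\xi'\circ A\xi .
\]
H\"older's inequality gives
\begin{equation}\label{eq:B1}
\|B(\xi,\xi')\|\le C\|\xi\|_r\|\xi'\|_{r'},\qquad1/r+1/r'=1/2 .
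\end{equation}
Let $\Sigma,\Sigma'$ be matrices with columns $\Sigma_j,\Sigma'_j$ and $|\Sigma|,|\Sigma'|\le C$. The rows of $\Sigma$, $\Sigma'$, $A\Sigma$ and $A\Sigma'$ have Euclidean length at most $C$. The same formula for $B$ therefore gives
\begin{equation}\label{eq:B2}
\sum_j\|\Sigma_j\|^2\le C,\quad\sum_j\big(\|B(\xi,\Sigma_j)\|^2+\|B(\Sigma_j,\xi)\|^2\big)\le C\|\xi\|^2,\quad\Big\|\sum_jB(\Sigma_j,\Sigma'_j)\Big\|\le C .
\end{equation}

\medskip\noindent\emph{Step 1: Variables and reference processes.}
Define
\[
u=\frac{\Pi V}{\epsilon},\qquad\theta=\frac{X\Pi\delta}{\epsilon},\qquad y=u-\beta\theta,\qquad z=m^{-1/2}\Pi(m\omega-\beta hV)+\jj\gamma A^{1/2}\theta .
\]
Let $S=\Theta_P+\rho\Theta_Q$, $c=\sqrt{2S/\tau_P}$ and $\nu=\sqrt{2\Theta_Q/h}$. Let $W$ be the standard Brownian motion $S^{-1/2}(\sqrt{\Theta_P}\,W^P-\sqrt{\rho\Theta_Q}\,W^Q)$, and put
\[
g_\pm(t)=\frac12\Big[-\frac1{\tau_P}\pm\Big(\frac{\rho x}{\tau_P}+\frac{\dot x}x\Big)\Big].
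\]
The reference processes start at zero and solve
\begin{equation}\label{eq:ref}
dz^0=(\jj\epsilon^{-1}X\Omega+g_+)z^0dt+c\,\Pi\,dW,\qquad dy^0=-\frac{x}{h\epsilon^2}Ay^0dt+\frac\nu\epsilon\Pi\,dW^Q .
\end{equation}
We measure the error by
\[
D(t)=\sup_{t'\le t}\big(|X-x|+\|z-z^0\|+\|y-y^0\|\big)(t').
\]
Let $t_N$ be the first time at which $D=N^{-1/3}$, or $\|y\|+\|z\|=C_0$, or $t=T$. The constant $C_0$ is chosen below. Up to $t_N$ we have $x_{\min}/2\le X\le2$, the vectors $V$, $\Pi\delta$ and $\Pi\omega$ are bounded, and the mean frequency solves a linear equation with bounded forcing and additive noise. The solution thus exists up to $t_N$.

Put $s(t)=\epsilon^{-1}\int_0^{t\wedge t_N}X$, $\mu(t)=\exp\int_0^tg_+$ and $G(t,t')=\exp(-h^{-1}\epsilon^{-2}A\int_{t'}^tx)$. For $t\le t_N$ we have $z^0(t)=Z(t,s(t))$, where
\[
Z(t,r)=c\,\mu(t)U(r)\int_0^t\mu^{-1}U(-s)\Pi\,dW,\qquad\text{and}\qquad y^0(t)=\frac\nu\epsilon\int_0^tG(t,t')\Pi\,dW^Q(t').
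\]

\begin{lemma}\label{lem:ref}
W.h.p., the following hold for all $t\le t_N$ and $r\in\mathbb R$, with constants that do not depend on $C_0$:
\begin{gather}
\|y^0\|_\infty+\|A^{-1}y^0\|_\infty\le C\Lambda,\qquad\|A^{-1/2}U(r)z^0\|_\infty\le C(1+|r|)\Lambda,\label{eq:sup}\\
\begin{aligned}
\|z^0\|^2&=2xI+O(\eta),&\langle z^0,z^0\rangle&=O(\eta+D),\\
\langle y^0,Ay^0\rangle&=\Theta_Q/x+O(\eta+e^{-Nt/C}),\quad&\langle y^0,A^{1/2}z^0\rangle&=O(\eta).
\end{aligned}\label{eq:quad}
\end{gather}
\end{lemma}
\begin{proof}
We use the exponential martingale inequality: a continuous real local martingale that starts at zero and has quadratic variation at most $v$ ever exceeds $b$ in absolute value with probability at most $2e^{-b^2/(2v)}$.

Let $Y_j=\int G_j\,d\mathbf W$, $j=1,2$, where the $G_j$ are adapted $N\times2N$ matrices with $\int_0^T|G_j|^2\le C$. For each fixed $n$, with probability at least $1-N^{-n}$,
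\begin{equation}\label{eq:conc}
\|Y_j\|_\infty\le C_n\Lambda,\qquad\Big|\langle Y_1,Y_2\rangle-\frac1N\int\operatorname{tr}G_1^TG_2\Big|\le C_n\Lambda^2N^{-1/2}
\end{equation}
at all times. Indeed, each entry of $Y_j$ has quadratic variation at most $C$. The second expression is a martingale with quadratic variation at most $\frac CN\int(\|Y_1\|^2|G_2|^2+\|Y_2\|^2|G_1|^2)$, which is $O(\Lambda^2/N)$ until the first bound fails.

For deterministic $(t,r)$, the vectors $Z(t,r)$, $\overline{Z(t,r)}$ and $y^0(t)$, and their images under fixed powers of $A$, are terminal values of such martingales. Apply \eqref{eq:conc} on a grid of mesh $N^{-n'}$ in the rectangle $t\le T$, $|r|\le N+2T/\epsilon$. Since $\epsilon^{-2}\le N^K$, the grid has polynomially many points. Within a cell, all drifts and $r$-derivatives are bounded by a fixed power of $N$. By the exponential inequality, the martingale increments over all cells are w.h.p.\ at most $N^{-n'/2}$ times a fixed power of $N$. Taking $n'$ and then $n$ large, we obtain \eqref{eq:conc} w.h.p.\ on the whole rectangle.

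We may therefore substitute the random value $s(t)+r$ for $r$. This proves \eqref{eq:sup} for $|r|\le N$. For $|r|>N$ it follows from \eqref{eq:norms}, since $U(r)$ is unitary.

It remains to evaluate the trace term of \eqref{eq:conc} in the four cases.
\begin{itemize}
\item For $\|z^0\|^2$ it is $\frac{N-1}Nc^2\mu^2\int_0^t\mu^{-2}$. This equals $\frac{N-1}N2xI$, because \eqref{eq:ode} gives $\frac d{dt}(2xI)=2g_+\cdot2xI+c^2$.
\item For $\langle z^0,z^0\rangle$ it is at most $C\max_n|\int_0^t\mu^{-2}e^{-2\jj\Omega_ns}dt'|$ in absolute value. Write $1=\epsilon\dot s/x+(x-X)/x$ in the integrand, and integrate the first part by parts. The result is $O(\epsilon+D)$.
\item For $\langle y^0,Ay^0\rangle$ it is $\frac1N\int_0^t\frac{\Theta_Q}{x(t')}\,\partial_{t'}\operatorname{tr}G(t,t')^2\,dt'$. Since $|G(t,t')|\le e^{-(t-t')/(C\epsilon^2)}$, integration by parts gives $\Theta_Q/x(t)+O(N^{-1}+e^{-Nt/C})$.
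\item For $\langle y^0,A^{1/2}z^0\rangle$ it is at most $C\epsilon^{-1}\int_0^t|G(t,t')|\,dt'\le C\epsilon$ in absolute value.
\end{itemize}
This proves \eqref{eq:quad}.
\end{proof}

By \eqref{eq:quad}, we can fix $C_0$ such that $\|y^0\|+\|z^0\|\le C_0-1$ on the event of Lemma~\ref{lem:ref}. From now on $t\le t_N$, and bounds on drift terms are asserted on this event. Bounds on diffusion coefficients use only the definition of $t_N$ and hold surely. We call a martingale $M$, stopped at $t_N$, \emph{small} if $\mathbb E\|M(T)\|^2\le C/N$. By Doob's inequality, a small martingale satisfies $\sup_t\|M(t)\|\le\eta$ w.h.p. Only a fixed number of them will occur.

\medskip\noindent\emph{Step 2: Expansion of the dynamics.}
Put $\Gamma=\Lambda+\sqrt ND$, so that
\begin{equation}\label{eq:Gamma}
\epsilon\Lambda\Gamma\le C(\eta+\Lambda D).
\end{equation}
Regard $\theta=\theta(z)=\gamma^{-1}A^{-1/2}\im z$ as a function of $z$. Each $\xi\in\{y,A^{-1}y,\theta,u\}$ has $\|\xi\|\le C$ and, by \eqref{eq:sup}, differs by $O(D)$ from a vector with entries $O(\Lambda)$. Since $D\le N^{-1/3}$, \eqref{eq:norms} gives
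\begin{equation}\label{eq:apriori}
\|\xi\|_\infty\le C\Gamma,\qquad\|\xi\|_4^2\le C\Lambda,\qquad\|\xi\|_6\le C\Lambda .
\end{equation}
The same bounds hold for $\xi=\theta(U(r)z)$ with an additional factor $1+|r|$. In particular $\epsilon\|u\|_\infty\le CN^{-1/3}$, so the voltages are uniformly bounded.

Insert $V_i=X+\epsilon u_i$ and $\delta_{ik}=\epsilon(\theta_i-\theta_k)/X$ into $p$, $q$ and $|v_i-v_k|^2=(V_i-V_k)^2+2V_iV_k(1-\cos\delta_{ik})$. We use $\sin\varphi=\varphi+O(|\varphi|^3)$ for $p$, $1-\cos\varphi=O(\varphi^2)$ for $q$, and $2(1-\cos\varphi)=\varphi^2+O(|\varphi|^3)$ for $\ell_N$. With $w_i=|u_i|+|\theta_i|$, the remainder at node $i$ is at most $C\sum_ka_{ik}(w_i^2+w_k^2)$ for $q$, and at most $C\epsilon\sum_ka_{ik}(w_i^3+w_k^3)$ in the other two cases. By \eqref{eq:apriori},
\begin{align}
p&=\epsilon^{-1}XA\theta+B(u,\theta)+O(\eta),\qquad q=\epsilon^{-1}XAu+O(\Lambda),\label{eq:pq}\\
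\ell_N&=\langle u,Au\rangle+\langle\theta,A\theta\rangle+O(\eta)=\langle y,Ay\rangle+\frac{2\beta}\gamma\langle y,A^{1/2}\im z\rangle+\|\im z\|^2+O(\eta).\notag
\end{align}
Replacing $(y,z)$ by $(y^0,z^0)$ changes the last expression by $O(D)$. Moreover, $2\|\im z^0\|^2=\|z^0\|^2-\re\langle z^0,z^0\rangle$. Writing $E=\eta+D+e^{-Nt/C}$, we obtain from \eqref{eq:quad} and \eqref{eq:balance} that
\begin{equation}\label{eq:X}
\ell_N=\ell+O(E),\qquad dX=(\dot x+O(E))\,dt+\nu\,d\bar W .
\end{equation}

We now turn to $z$ and $y$. The vector $q$ cancels exactly in $m\,d\omega-\beta h\,dV$, which gives
\[
d\re z=-m^{-1/2}\big(\Pi\omega/k_P+\gamma^2p+\beta\Pi F(V)\big)dt+c\,\Pi\,dW .
\]
Here $F$ acts entrywise, $\Pi F(V)=O(\epsilon)$ and $\Pi\omega=m^{-1/2}\re z+\epsilon\beta hu/m$. Since $\delta$ is differentiable in time,
\begin{equation}\label{eq:theta}
d\theta=\theta\,\frac{dX}X+\Big(\frac{X\re z}{\epsilon\sqrt m}+\frac{\beta hX}m\,y+\frac{\rho X}{\tau_P}\,\theta\Big)dt .
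\end{equation}
Combining these equations with \eqref{eq:pq} and \eqref{eq:X} yields
\begin{equation}\label{eq:z}
\begin{aligned}
dz={}&(\jj\epsilon^{-1}X\Omega+g_+)z\,dt+c\,\Pi\,dW+\jj\nu X^{-1}\im z\,d\bar W+O(E)\,dt\\
&+\Big[g_-\bar z+\frac{\jj\beta hx}{\sqrt m}\,\Omega y-\frac{\gamma^2}{\sqrt m}\big(B(y,\theta)+\beta B(\theta,\theta)\big)\Big]dt .
\end{aligned}
\end{equation}
By \eqref{eq:pq}, $q-\beta p=\epsilon^{-1}XAy+O(\Lambda)$, and by \eqref{eq:theta} the drift of $\theta$ is $O(\epsilon^{-1})$. Hence
\begin{equation}\label{eq:y}
dy=-\frac X{h\epsilon^2}Ay\,dt+O(\Lambda/\epsilon)\,dt+\frac\nu\epsilon\Pi\,dW^Q-\beta\nu X^{-1}\theta\,d\bar W .
\end{equation}
A term $\xi\,d\bar W$ has the diffusion matrix $\xi\mathbf 1^T/N$, whose spectral norm is $\|\xi\|$. The diffusion matrices of $z$, $\theta$ and $\epsilon y$ therefore have spectral norm at most $C$.

\medskip\noindent\emph{Step 3: Averaging.}
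We show that the bracket in \eqref{eq:z} has little cumulative effect. Let $\Delta(t)=\eta+\Lambda\int_0^tD$.

\begin{lemma}\label{lem:avg}
Let $\psi\in C^1[0,T]$ be deterministic and independent of $N$, and let $R$ be one of $\bar z$, $\beta B(\theta,\theta)$, $\Omega y$ and $B(y,\theta)$. W.h.p., for all $t\le t_N$,
\[
\Big\|\int_0^t\psi\,U(-s)R\,dt'\Big\|\le C\Delta(t),
\]
where $C$ may also depend on $\psi$.
\end{lemma}
\begin{proof}
By \eqref{eq:B1} and \eqref{eq:apriori}, $R=O(\Lambda)$, so $R=XR/x+O(\Lambda D)$. After absorbing $1/x$ into $\psi$, it suffices to prove the bound with $XR$ in place of $R$. We construct a process $\Phi=O(\epsilon\Lambda)$ such that
\begin{equation}\label{eq:corrector}
d\Phi=\psi\,U(-s)XR\,dt+O(\epsilon\Lambda\Gamma)\,dt+dM,
\end{equation}
with $M$ a small martingale. Integrating \eqref{eq:corrector} and using \eqref{eq:Gamma} then proves the lemma.

\emph{Case 1: $R=\bar z$ or $R=\beta B(\theta,\theta)$.} Here $R=R(z)$, and $r\mapsto U(-r)R(U(r)z)$ is a trigonometric polynomial. Its frequencies are $-2\Omega_n$ for the first choice of $R$, and $\pm\Omega_k\pm\Omega_l-\Omega_n$ for the second. The second choice is nonzero only if $\beta\ne0$, and then (iii) gives
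\[
|\pm\Omega_k\pm\Omega_l-\Omega_n|\ge(2-\sqrt\kappa)\,\gamma m^{-1/2}>0 .
\]
All frequencies thus lie in a compact set that is independent of $N$ and does not contain zero. Fix a Schwartz function $\chi$ with $\int\chi(r)e^{\jj r\varpi}dr=1/(\jj\varpi)$ for all $\varpi$ in this set, and define
\[
\Psi(z)=\int_{\mathbb R}\chi(r)\,U(-r)R(U(r)z)\,dr .
\]
Comparing frequencies shows that $\frac d{dr}[U(-r)\Psi(U(r)z)]=U(-r)R(U(r)z)$. At $r=0$, with $\Psi'$ the real derivative, this reads
\begin{equation}\label{eq:homol}
\Psi'(z)[\jj\Omega z]-\jj\Omega\Psi(z)=R(z).
\end{equation}
Since $\int(1+|r|)|\chi|\,dr<\infty$, \eqref{eq:B1} and the bounds on $\theta(U(r)z)$ give $\Psi(z)=O(\Lambda)$ and $\|\Psi'(z)[f]\|\le C\Gamma\|f\|$.

Take $\Phi=\epsilon\psi U(-s)\Psi(z)$ and apply It\^o's formula. The drift of $z$ is $\jj\epsilon^{-1}X\Omega z+O(\Lambda)$. Its first part, together with the derivative of $U(-s)$, gives the main term of \eqref{eq:corrector} by \eqref{eq:homol}. Its second part contributes $O(\epsilon\Lambda\Gamma)$, and $\dot\psi$ contributes $O(\epsilon\Lambda)$. By \eqref{eq:B2}, applied for each $r$, the It\^o correction is $O(\epsilon)$ and $\mathbb E\|M(T)\|^2\le C\epsilon^2$.

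\emph{Case 2: $R=\Omega y$ or $R=B(y,\theta)$.} Let $\Psi=-h\Omega A^{-1}y$ or $\Psi=-hB(A^{-1}y,\theta)$, respectively, and take $\Phi=\epsilon^2\psi U(-s)\Psi$. Again $\Psi=O(\Lambda)$. The first term of \eqref{eq:y} gives the main term of \eqref{eq:corrector}. The remaining drift of $y$ contributes $O(\epsilon\Lambda(1+\|\theta\|_\infty))$, and the drift of $\theta$ contributes $O(\epsilon\|A^{-1}y\|_\infty)$. Both are $O(\epsilon\Lambda\Gamma)$ by \eqref{eq:apriori}. The derivative of $\psi U(-s)$ contributes $O(\epsilon\Lambda)$. By \eqref{eq:B2}, the It\^o correction is $O(\epsilon)$ and $\mathbb E\|M(T)\|^2\le C\epsilon^2$.
\end{proof}

\medskip\noindent\emph{Step 4: Conclusion.}
The following statements hold w.h.p.\ for all $t\le t_N$. Since $\int_0^tE\le C\Delta(t)$, \eqref{eq:X} gives $|X-x|\le C\Delta$.

By \eqref{eq:ref} and \eqref{eq:z}, the process $\mu^{-1}U(-s)(z-z^0)$ is the sum of a small martingale, an integral of size $O(\int_0^tE)$ and four integrals covered by Lemma~\ref{lem:avg}. Hence $\|z-z^0\|\le C\Delta$.

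Let $M=-\beta\nu\int X^{-1}\theta\,d\bar W$, which is a small martingale. By \eqref{eq:ref} and \eqref{eq:y}, the vector $\xi=y-y^0-M\in\mathbf 1^\perp$ satisfies
\[
\dot\xi=-\frac x{h\epsilon^2}A\xi+\epsilon^{-2}\,O\big(\|M\|+|X-x|+\epsilon\Lambda\big),\qquad\xi(0)=0.
\]
Since $\int_0^t|G(t,t')|\,dt'\le C\epsilon^2$ and $\Delta$ is nondecreasing, $\|y-y^0\|\le C\Delta$.

Altogether, $D(t)\le C\eta+C\Lambda\int_0^tD$. Gr\"onwall's inequality gives
\[
D(t_N)\le C\eta\,e^{C\sqrt{\log N}}=N^{-1/2+o(1)} .
\]
At the time $t_N$ we thus have $D<N^{-1/3}$ and $\|y\|+\|z\|<C_0$, so $t_N=T$. By \eqref{eq:apriori}, $|V_i-x|$ and $|\delta_{ik}|$ are at most $D+C\epsilon\Gamma\le N^{-1/2+o(1)}$. The bound on the losses follows from \eqref{eq:X}. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:ode}}
Let $J=I-\rho h(1-x)/\tau_P$. Then $J(0)=0$, and \eqref{eq:ode} gives
\begin{equation}\label{eq:J}
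\tau_P\dot J=-J+\phi(x),\qquad\phi(x)=\rho F(x)-\frac{\rho h}{\tau_P}(1-x)+\frac{\Theta_P}x .
\end{equation}
For any $x_0>0$, as long as $x$ has stayed in $[x_0,1]$, it follows that
\begin{equation}\label{eq:Ibound}
0\le I\le I_0+\Theta_P/x_0,\qquad I_0:=\rho F(0)+\rho h/\tau_P .
\end{equation}

\emph{Part (a).} Suppose that $\inf x>0$. By \eqref{eq:Ibound}, the solution is then global and stays in a compact rectangle in $\{x>0,\,I\ge0\}$. By the Poincar\'e--Bendixson theorem, its limit set contains an equilibrium or is a periodic orbit, which encloses one. Either case gives a root of \eqref{eq:root}. Hence $\inf x=0$. Since $h\dot x\le F(0)-\Theta_Q/x$, we have $h\dot x\le-F(0)$ once $x\le\Theta_Q/(2F(0))$. Thus $x$ tends to zero in finite time.

\emph{Part (b), for $\beta=0$ or $\tau_Q\le\tau_P$.} Since $F'\le-1/k_Q$, the function $\phi$ is decreasing. In the coordinates $(x,J)$, moreover, $\dot x$ is decreasing in $J$. The system is therefore cooperative in $(-x,J)$: its Jacobian has nonnegative off-diagonal entries. By Kamke's comparison theorem \cite{Smith}, its flow preserves the componentwise order, and a solution with componentwise nonnegative initial velocity is nondecreasing.

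Initially $\dot x<0$ and $\dot J>0$, so $x$ is nonincreasing and $J$ is nondecreasing. The equilibrium given by $x_*$ has $x_*<1$ and $J_*=\phi(x_*)\ge\phi(1)>0$. Hence $x\ge x_*$ and $J\le J_*$ at all times. The solution is thus global and converges to an equilibrium with $x\ge x_*$, which must be the one given by $x_*$.

\emph{Part (b), for small disturbances.} Fix $x_0\in(0,1)$ with $F(x_0)>x_0I_0$. This choice does not depend on $\sigma_P$ or $\sigma_Q$. Let these intensities be so small that
\[
F(x_0)>x_0I_0+\Theta_P+\Theta_Q/x_0\qquad\text{and}\qquad k_Q\Theta_Q<x_0^2 .
\]
By the first condition and \eqref{eq:Ibound}, $\dot x$ would be positive at the first time at which $x=x_0$. Hence $x>x_0$ throughout, and the solution is global and bounded. Since $\dot I>0$ at $I=0$, its limit set lies in the convex region $\{x\ge x_0,\,I>0\}$.

By the second condition, $F(x)-\Theta_Q/x$ is strictly decreasing in this region. At an equilibrium it equals $(\Theta_P+\rho\Theta_Q)/(1-\rho x)$ with $\rho x<1$, so the region contains at most one equilibrium. The vector field divided by $I$ has the divergence
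\[
\frac{F'(x)+\Theta_Q/x^2-I}{hI}-\frac{\Theta_P+\rho\Theta_Q}{\tau_PxI^2}<0 .
\]
Dulac's criterion therefore excludes periodic and homoclinic orbits. By the Poincar\'e--Bendixson theorem, the solution converges to the equilibrium in the region, which corresponds to the largest root of \eqref{eq:root}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Schiffer} J. Schiffer, R. Ortega, A. Astolfi, J. Raisch and T. Sezi, ``Conditions for stability of droop-controlled inverter-based microgrids,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{Gorbunov} A. Gorbunov \emph{et al.}, ``Identification of stability regions in inverter-based microgrids,'' arXiv:2111.01028, 2021.
\bibitem{Niehues} J. Niehues, R. Delabays, A. B\"uttner and F. Hellmann, ``Small-signal stability of power systems with voltage droop,'' arXiv:2411.10832, 2024.
\bibitem{BG} B. Bamieh and D. F. Gayme, ``The price of synchrony: Resistive losses due to phase synchronization in power networks,'' arXiv:1209.6579, 2012.
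\bibitem{TGS} E. Tegling, D. F. Gayme and H. Sandberg, ``Performance metrics for droop-controlled microgrids with variable voltage dynamics,'' arXiv:1601.08023, 2016.
\bibitem{Siami} M. Siami and N. Motee, ``Fundamental limits and tradeoffs on disturbance propagation in large-scale dynamical networks,'' arXiv:1403.1494, 2014.
\bibitem{PI} E. Tegling, M. Andreasson, J. W. Simpson-Porco and H. Sandberg, ``Improving performance of droop-controlled microgrids through distributed PI-control,'' arXiv:1601.08017, 2016.
\bibitem{PM} F. Paganini and E. Mallada, ``Global analysis of synchronization performance for power systems: Bridging the theory-practice gap,'' arXiv:1905.06948, 2019.
\bibitem{DeMarco} C. L. DeMarco and A. R. Bergen, ``A security measure for random load disturbances in nonlinear power system models,'' \emph{IEEE Trans. Circuits Syst.}, vol.~34, pp.~1546--1557, 1987.
\bibitem{Podolsky} D. Podolsky and K. Turitsyn, ``Random load fluctuations and collapse probability of a power system operating near codimension 1 saddle-node bifurcation,'' arXiv:1212.1224, 2012.
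\bibitem{Schmietendorf} K. Schmietendorf \emph{et al.}, ``Self-organized synchronization and voltage stability in networks of synchronous machines,'' arXiv:1307.2748, 2013.
\bibitem{Thumler} M. Th\"umler \emph{et al.}, ``Absence of pure voltage instabilities in the third order model of power grid dynamics,'' arXiv:2111.15590, 2021.
\bibitem{Rubin} H. Rubin and P. Ungar, ``Motion under a strong constraining force,'' \emph{Comm. Pure Appl. Math.}, vol.~10, 1957.
\bibitem{Reich} S. Reich, ``Smoothed Langevin dynamics of highly oscillatory systems,'' \emph{Physica D}, vol.~138, 2000.
\bibitem{Shatah} J. Shatah, ``Normal forms and quadratic nonlinear Klein--Gordon equations,'' \emph{Comm. Pure Appl. Math.}, vol.~38, 1985.
\bibitem{Smith} H. L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995, ch.~3.
\end{thebibliography}

\end{document}
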